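# The choice of functional in MBO modularity optimisation: a sharp barrier at one half

Claude

*Autonomous unpublished manuscript*

**Keywords:** modularity; MBO scheme; community detection; lower bound; spectral truncation

**2020 Mathematics Subject Classification:** 62H30 (Primary); 65K10, 05C50, 90C22 (Secondary)

## Abstract

Merriman–Bence–Osher (MBO) schemes for modularity optimisation are derived from a functional that agrees with modularity on partitions. Li, van Gennip and John asked how the choice of this functional affects accuracy. We study the worst case on large dense weighted graphs whose optimal modularity is close to 1, using the Newman–Girvan null model, resolution 1 and a random initial partition with a fixed number of labels.

Without spectral truncation, no quadratic functional chosen independently of the node numbering can guarantee modularity above 1/2, whatever the time step. An explicit choice attains 1/2 in the limit. Truncation alone does not help: on suitable graphs, all six operators of Li et al. return modularity close to 0 for every time step and every truncation that does not split the kernel of the modularity matrix. A different functional combined with truncation gives expected modularity close to 1, if we may choose eigenvectors at random within a repeated eigenspace.

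## 1. Introduction

Modularity [13] scores a partition of a network by comparing the edge weight inside its clusters with the weight predicted by a null model. One family of methods for maximising it alternates linear dynamics with thresholding, in the manner of the MBO scheme. Such methods were developed by Hu et al. [7], by Boyd et al. [2] and by Li, van Gennip and John [11], whose modularity MBO (MMBO) scheme comes with six linear operators.

Each method starts from a functional that is equivalent to modularity on partitions, and there are many such functionals. In [11, Section 8] it is proposed to study systematically how this choice influences accuracy. We do so from a worst-case point of view.

The known limitations of these schemes mostly concern extreme parameters. Very small time steps pin every initial condition, and very large ones give trivial dynamics [14, 2, 11]. Boyd et al. [2, Theorem 3.8] also show that symmetric convex relaxations have uninformative minimisers. Neither result bounds the quality of a well-tuned scheme.

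More is known for other algorithms. Guattery and Miller [6] mislead spectral bisection by designing the leading eigenvectors, an idea that we also use. Lederman et al. [10] show that Lloyd's algorithm freezes in high dimensions, and Bhamidi et al. [1] exhibit obstructions to local modularity algorithms. We know of no earlier bound on MBO output that holds across functionals.

### 1.1. Contributions

The table gives the modularity that can be guaranteed on dense graphs. Its entries are limits in which first the number of nodes tends to infinity, then the optimal modularity tends to 1, and finally the number of labels grows. A choice of functional is *invariant* if it does not depend on the numbering of the nodes.

| Functional | Truncation | Guarantee | Theorem |
|---|---|---|---|
| best invariant quadratic choice | none | exactly 1/2 | 5.1, 5.3 |
| any of the six in [11] | any that does not split the kernel of the modularity matrix | 0 | 6.1 |
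| best invariant quadratic choice | with a random choice in a repeated eigenspace | 1 | 6.3 |

The negative results cover all iterates and every time step that is independent of the initial labels, with exact or implicit Euler dynamics. The positive results concern the expected modularity of the first iterate.

The barrier comes from Theorem 4.1. On dense graphs with an isolated, well-behaved leading eigenvector, the untruncated scheme either never moves or collapses onto two clusters.

The positive results show that the barriers are sharp and identify their cause. They use the entropically regularised Goemans–Williamson relaxation [5] and its version with a spectral upper bound, both studied by Lindsey [12], who also rounds with a matrix exponential. The rounding by largest score is that of Frieze and Jerrum [4]. We claim no improvement on the approximation algorithms in [3, 8], which already do well on these graphs.

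### 1.2. Paper outline

Section 2 fixes notation and Section 3 classifies the equivalent quadratic functionals. Section 4 states the dichotomy, which is proved in Appendix A. Sections 5 and 6 treat untruncated and truncated schemes. Section 7 lists open questions.

## 2. Mathematical preliminaries

### 2.1. Graphs and modularity

We consider connected graphs on $n$ nodes with a symmetric non-negative weight matrix $W=(w_{ij})$ whose diagonal is zero. Let $d_i$ be the degrees, $D=\operatorname{diag}(d)$ and $\mathrm{vol}=\sum_i d_i$. We put
$$B=W-dd^T/\mathrm{vol},\qquad \pi_i=d_i/\mathrm{vol},\qquad \pi_{ij}=w_{ij}/\mathrm{vol}.$$
A labelling $\ell:V\to\{1,\dots,K\}$, with indicator vectors $\chi_k$, has modularity
$$\mathcal Q(\ell)=\frac1{\mathrm{vol}}\sum_k\chi_k^TB\chi_k=\sum_{i,j}(\pi_{ij}-\pi_i\pi_j)\mathbf 1_{\ell(i)=\ell(j)}.$$
Its maximum over $K$ labels is $\mathcal Q_K^*\le 1-1/K$, and its unrestricted maximum is $\mathcal Q^*$.

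A sequence of graphs is *dense* if $\min_i d_i\ge c\,n\max_{i,j}w_{ij}$. Here and below, $c$ and $C$ are positive constants independent of $n$. The number $K\ge2$ is fixed.

### 2.2. MBO schemes

Let $L$ have eigenvalues $\lambda_1\le\dots\le\lambda_n$ and corresponding rank-one spectral projections $E_j$. For a time step $\tau>0$ and a truncation level $m\le n$, Algorithms 1 and 2 of [11] use
$$F=\sum_{j\le m}e^{-\tau\lambda_j}E_j\qquad\text{and}\qquad F=\sum_{j\le m}(1+\tau\lambda_j/N_t)^{-N_t}E_j,$$
respectively. The second formula is used only if $\lambda_1\ge0$. The iteration is
$$\ell^{t+1}(i)=\operatorname{argmax}_k\,(F\chi_k^t)_i,$$
and ties go to the smallest label. The $\pm1$ encoding of [11] gives the same iteration. The scheme is *untruncated* if $m=n$. All parameters may depend on the graph, but not on $\ell^0$.

The initial labels $\ell^0(i)$ are independent and uniform. In [11], $K$ random nodes are first given distinct labels. That law has density $K^K\prod_k n_k/(n(n-1)\cdots(n-K+1))$ with respect to ours, where $n_k$ are the class sizes. This density tends to 1 in probability, so our results hold for both initialisations.

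For $k\ne l$, the vector $\xi=\chi^0_k-\chi^0_l$ has independent centred entries in $[-1,1]$. The Berry–Esseen theorem gives
$$\mathbb P\big(|a\cdot\xi|\le u\|a\|_2\big)\le C\big(u+\|a\|_\infty/\|a\|_2\big)\qquad(a\neq0,\ u\ge0).\tag{1}$$

## 3. Equivalent quadratic functionals

Let $U$ be the partition matrix with columns $2\chi_k-\mathbf 1$. For symmetric $M$, set $\mathcal E_M(U)=\sum_kU_{*k}^TMU_{*k}$.

**Lemma 3.1.** *There are $a\in\mathbb R$ and $b>0$ with $\mathcal E_M=a-b\mathcal Q$ on all partition matrices if and only if $M$ is a positive multiple of $Y-B$ for a diagonal matrix $Y$.*

*Proof.* We have $\mathcal E_M=\sum_{i,j}M_{ij}(K-4+4\cdot\mathbf 1_{\ell(i)=\ell(j)})$, so the diagonal of $M$ contributes a constant. On labellings with two labels, written as $x\in\{\pm1\}^n$, the indicator equals $(1+x_ix_j)/2$. The functions $1$ and $x_ix_j$, $i<j$, are linearly independent. Comparing coefficients proves the claim. □

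The gradient flow for an inner product with positive diagonal weight matrix $\Delta$, and its symmetrised variant, have the operators
$$L=\Delta^{-1}(Y-B),\qquad L=\Delta^{-1/2}(Y-B)\Delta^{-1/2}.\tag{2}$$
An *invariant rule* assigns an operator (2) to each graph, in such a way that renumbering the nodes renumbers $Y$ and $\Delta$ accordingly. The rule may depend on $K$ and $\tau$ and may have any computational cost.

Let $D_+$ be the degree matrix of the entrywise positive part of $B$. Since $B\mathbf 1=0$, it is also that of the negative part. At resolution 1, the six operators in [11, (38)] are therefore
$$2\Delta-B,\qquad 2I-\Delta^{-1/2}B\Delta^{-1/2},\qquad 2I-\Delta^{-1}B,\qquad \Delta\in\{D,D_+\}.\tag{3}$$
All six are invariant rules.

## 4. Freezing or collapse on dense graphs

Let $\Delta\in\{D,D_+\}$ and let $T$ be $\Delta^{-1/2}B\Delta^{-1/2}$ or $\Delta^{-1}B$. It is self-adjoint for $\langle x,y\rangle=\sum_i\varpi_ix_iy_i$, where $\varpi_i=1/n$ or $\varpi_i=\Delta_{ii}/\operatorname{tr}\Delta$, respectively. Let $\mu_1\ge\mu_2\ge\dots$ be its eigenvalues and let $\phi$ be a unit eigenvector for $\mu_1$. We assume:

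- **(A1)** $\min_i\Delta_{ii}\ge c\,n\max_{i,j} w_{ij}$.
- **(A2)** $\mu_1-\mu_2\ge c$.
- **(A3)** $\sum_i\varpi_i\delta_{\phi_i}$ converges weakly to a measure $\nu$, and $\max_i\operatorname{dist}(\phi_i,\operatorname{supp}\nu)\to0$.

We call $f:(-\infty,\mu_1]\to(0,\infty)$ *admissible* if $f(0)=1$ and $g=\ln f$ satisfies $g'>0$ and $0\le g''\le (g')^2$. If $L=\alpha(\lambda_0I-T)$ with $\alpha>0$, both untruncated matrices of Section 2.2 are positive multiples of $f(T)$ with admissible $f$. Indeed, $g''=0$ for the exponential and $g''=(g')^2/N_t$ for the Euler scheme.

**Theorem 4.1.** *Assume (A1)–(A3). Let $F=f(T)$, where $f$ is admissible and may depend on $n$. Eigenvectors with eigenvalue at most $-c$ may be discarded. Put $\Lambda=f(\mu_1)-1$. For every $\varepsilon>0$, with probability tending to 1, one of the following holds.*

*(a) (Freezing.) $\ell^t=\ell^0$ for all $t$.*

*(b) (Collapse.) There are labels $p\ne q$ such that, for all $t\ge3$, $\ell^t=p$ on $\{\phi>\varepsilon\}$ and $\ell^t=q$ on $\{\phi<-\varepsilon\}$.*

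*With probability tending to 1, (a) holds if $\Lambda/\sqrt n\to0$ and (b) holds if $\Lambda/\sqrt n\to\infty$.*

*If $\phi$ takes the same two values for all $n$, then with probability tending to 1 every iterate has the form $\ell^t(i)=\Psi_t(\ell^0(i),\phi_i)$ for some map $\Psi_t$.*

*Proof.* See Appendix A. □

**Remark 4.2.** For exact dynamics, the transition is at $\tau=(\ln n)/(2\mu_1)+O(1)$. A node keeps its random label until that time, and by then only the leading mode survives.

For the symmetric operator with $\Delta=D$, the upper bound of [11, Lemma 6.1] is $\tau_{\rm upp}=(\ln n)/(4-2\mu_1)+O(1)$. If $\mu_1\le1-c$, this lies below the transition. Under (A1)–(A3), the untruncated scheme is then frozen throughout the window $[\tau_{\rm low},\tau_{\rm upp}]$.

## 5. Schemes without truncation

### 5.1. The barrier

**Theorem 5.1.** *For every $\varepsilon>0$ there is a dense sequence of regular weighted graphs, with $\mathcal Q_K^*\ge1-1/K-\varepsilon$ for all $K\geq 2$, that has the following property. For every invariant rule, every fixed $K$, and all sequences of $\tau$ and $N_t$, the untruncated scheme satisfies*
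$$\mathbb P\Big(\sup_t\mathcal Q(\ell^t)>\tfrac12+\varepsilon\Big)\to0.$$

*Proof.* Let $s$ be large and $\omega=1/(2s)$. Replace each point of $\{0,1\}^{s+1}$ by a cell of $N$ nodes, with $N\to\infty$. Join two nodes with weight $(1-\omega)/(sN)$ if their cells differ in exactly one coordinate and it is among the first $s$. Join them with weight $\omega/N$ if their cells differ only in the last coordinate. All degrees are 1.

Let $j=\lceil\log_2s\rceil$. Distribute the $2^j$ subcubes determined by the first $j$ coordinates as evenly as possible over $K$ labels. This gives $\mathcal Q^*_K\ge1-j/s-1/K-2^{-j}$, as required.

The graph is vertex-transitive. An invariant rule therefore has scalar $Y$ and $\Delta$, so $L=\alpha(\lambda_0I-B)$.

The matrix $B$ annihilates functions with mean zero on every cell, and the characters of the cube diagonalise the rest. The largest eigenvalue is $\mu_1=1-1/s$, and its eigenvector $\phi=\pm1$ records the last coordinate. The next is $1-2(1-\omega)/s<\mu_1$. Hence Theorem 4.1 applies with $T=B$.

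With probability tending to 1, every iterate is thus a function of $(\ell^0(i),\phi_i)$, and every initial label has frequency $1/K+o(1)$ in each cell. The cell averages of $\chi^t_k$ are then $\sigma_k^\pm+o(1)$ on $\{\phi=\pm1\}$, uniformly in $t$, where $\sigma^\pm$ are probability vectors depending on $t$. Consequently
$$\mathcal Q(\ell^t)=\frac{\mu_1}{4}\sum_k(\sigma_k^+-\sigma_k^-)^2+o(1)\le\frac12+o(1).\qquad\square$$

### 5.2. A functional that attains the barrier

**Lemma 5.2.** *Let $F$ be any matrix and let $\mathcal G$ be a set of nodes whose rows in $F$ are non-zero. Write $u_i$ for these rows, normalised to Euclidean length 1, and put $\beta=\sum_{i\notin\mathcal G}\pi_i$. Then*
$$\mathbb E\mathcal Q(\ell^1)\ge1-\frac1K-4\beta-\frac{K^2}4\Big(\sum_{i,j\in\mathcal G}\pi_{ij}|u_i-u_j|^2\Big)^{1/2}-\sum_{i,j\in\mathcal G}\pi_i\pi_j(u_i\cdot u_j)_+-o(1),$$
*where the error tends to 0 uniformly as $\max_{i\in\mathcal G}\|u_i\|_\infty\to0$.*

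*Proof.* Let $(Z_k,Z_k')$, $k\le K$, be independent pairs of standard Gaussians with correlation $x$. Let $S(x)$ be the probability that $Z$ and $Z'$ have the same argmax.

The label of node $i$ maximises $u_i\cdot(\chi^0_k-\mathbf 1/K)$ over $k$. By Lindeberg's central limit theorem,
$$\mathbb P(\ell^1(i)=\ell^1(j))=S(u_i\cdot u_j)+o(1)\qquad(i,j\in\mathcal G).$$
Uniformity follows by passing to subsequences on which $u_i\cdot u_j$ converges, since ties have probability zero in the limit.

The two argmaxes agree if all pairwise comparisons agree. Hence
$$1-S(u\cdot u')\le\binom K2\frac{\arccos(u\cdot u')}{\pi}\le \frac{K^2}4|u-u'|.$$

The Hermite expansion writes $S$ as a power series with non-negative coefficients, with $S(0)=1/K$ and $S(1)=1$. Thus $S(x)\le1/K+x$ for $x\ge0$.

Next, $S(x)/K$ is the probability that all $Z_1-Z_k$ and $Z_1'-Z_k'$ are non-negative. By Slepian's inequality, a centred Gaussian orthant probability is non-decreasing in the off-diagonal covariances. Thus $S(x)\le1/K$ for $x\le0$.

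Insert these bounds in the definition of $\mathcal Q$ and apply Cauchy–Schwarz. Pairs that meet the complement of $\mathcal G$ cost at most $2\beta$ in each of the two sums. □

From now on, let $\hat B=D^{-1/2}BD^{-1/2}$. For diagonal $Y$, the operator $Y-\hat B$ is of the form (2).

**Theorem 5.3.** *For every graph and every $\tau>0$ there is a unique diagonal $Y$ such that $L=Y-\hat B$ satisfies $(e^{-2\tau L})_{ii}=\pi_i$ for all $i$. This rule is invariant. On a dense sequence with $\mathcal Q^*\ge1-\delta$, where $\delta\le1/100$, the untruncated exact scheme with $\tau/\ln n\to\infty$ satisfies*
$$\liminf_{n\to\infty}\mathbb E\mathcal Q(\ell^1)\ge\frac12-\frac1K-2K^2\sqrt\delta.$$

*Proof.* With $Y=\operatorname{diag}(y)$, the function $\sum_i\pi_iy_i+(2\tau)^{-1}\operatorname{tr}e^{2\tau(\hat B-Y)}$ is strictly convex. It is coercive because $\operatorname{tr}e^A\ge\sum_ie^{A_{ii}}$ for symmetric $A$. Its stationarity condition is the stated one. This gives existence, uniqueness and hence invariance.

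*Energy.* Let $F=e^{-\tau L}$. Since $\operatorname{tr}F^2=1$, we have $L\succeq0$. Splitting the eigenvalues at $(\ln n)/\tau$ gives
$$\|LF\|_{\rm Fr}^2=\sum_j\lambda_j^2e^{-2\tau\lambda_j}\le\eta^2:=2\Big(\frac{\ln n}\tau\Big)^2\to0.$$
Test $L\succeq0$ on the vectors $(\sqrt{\pi_i}\chi_k(i))_i$ of an optimal partition and sum over $k$. This gives $\sum_i\pi_iy_i\ge1-\delta$, so
$$\operatorname{tr}(\hat BF^2)=\sum_i\pi_iy_i-\operatorname{tr}(LF^2)\ge1-\delta-\eta.$$
In terms of the unit vectors $u_i=F_{i*}/\sqrt{\pi_i}$ and their mean $\bar u=\sum_i\pi_iu_i$, this reads
$$\frac12\sum_{i,j}\pi_{ij}|u_i-u_j|^2+|\bar u|^2\le\delta+\eta.\tag{4}$$

*Small entries.* Put $z_i=\sum_j(\pi_{ij}/\pi_i-\pi_j)u_j$ and $e_i=y_iu_i-z_i$. Row $i$ of $LF$ is $\sqrt{\pi_i}e_i$, so $\sum_i\pi_i|e_i|^2\le\eta^2$. Density gives $\pi_{ij}\le C\pi_i\pi_j$ and $\pi_i\le C/n$. Therefore
$$|z_i(k)|\le C\Big(\sum_j\pi_ju_j(k)^2\Big)^{1/2}=C\sqrt{\pi_k}\le Cn^{-1/2}.$$
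Let $\epsilon_n=\sqrt\eta+n^{-1/2}$ and $\mathcal G=\{i:|e_i|\le\epsilon_n,\ |y_i|\ge\sqrt{\epsilon_n}\}$. On $\mathcal G$ we have $\|u_i\|_\infty\le C\sqrt{\epsilon_n}\to0$.

The nodes with $|e_i|>\epsilon_n$ have $\pi$-mass at most $\eta$. All other nodes outside $\mathcal G$ have $|z_i|=o(1)$, whereas
$$u_i\cdot z_i\ge1-|\bar u|-\frac12\sum_j\frac{\pi_{ij}}{\pi_i}|u_i-u_j|^2.$$
Summing over these nodes and using (4) gives $\beta\le2\delta+o(1)$.

Finally, $x_+\le(1+x)/2$ on $[-1,1]$, so the last sum in Lemma 5.2 is at most $(1+|\bar u|^2)/2$. That lemma and (4) give the result. □

Taking $K\approx\delta^{-1/6}$ yields $1/2-O(\delta^{1/6})$. The constant in Theorem 5.1 is therefore optimal.

## 6. Truncated schemes

### 6.1. Truncation does not rescue the six operators

A truncation *splits the kernel* if it retains some, but not all, of $\ker B$. In the example below the operators (3) have the same eigenspaces as $B$, so such a truncation is not determined by the graph. Every $m$ with $\lambda_m<\lambda_{m+1}$ is covered, as is $m=n$.

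**Theorem 6.1.** *For all $\varepsilon>0$ and $K_0\ge2$ there is a dense sequence of regular weighted graphs, with $\mathcal Q_K^*\ge1-1/K-\varepsilon$ for all $K\geq 2$, whose sufficiently large members have the following property. For each operator in (3), each $K\le K_0$, each $\tau$ and $N_t$, and each truncation that does not split the kernel,*
$$\mathbb P\Big(\sup_t\mathcal Q(\ell^t)>\varepsilon\Big)\le\varepsilon.$$

*Proof.* **Step 1: the graph.** We arrange the nodes in rows and columns. The communities are unions of rows, while a small set of additional rows makes the scheme label by columns.

Let $X=X_0\sqcup X_1$ be the disjoint union of $X_0=K_{s,s}$ and the cube $X_1=\{0,1\}^s$. This graph is $s$-regular and bipartite. Let $A$ be its adjacency matrix divided by $s$, and let $\sigma:X\to\{\pm1\}$ be a proper colouring. Put
$$\vartheta=\frac{|X_0|}{|X|},\quad \kappa=\frac1{20s},\quad v=\begin{cases}1-\kappa&\text{on }X_0,\\ \omega&\text{on }X_1,\end{cases}\quad \Sigma=\sum_av(a).$$
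For each row $a\in X$ and column $h\le H$ take a cell of $N$ nodes, so that $n=|X|HN$. The weight between nodes in cells $(a,h)$ and $(a',h')$ is
$$\frac1N\left[\frac{(1-v(a))A_{aa'}}H+\frac{v(a)v(a')(1-\sigma(a)\sigma(a'))}{\Sigma}\mathbf 1_{h=h'}\right].$$
The graph is connected, has no loops, and all its degrees are 1. We choose $s$ large, then $\omega$ small, then $H$ large, and let $N\to\infty$ with $N\ge H^3$. Constants may depend on $s,\omega,K_0$, but not on $H$, $N$ or the parameters of the scheme.

Grouping subcubes of $X_1$ as in Theorem 5.1 gives
$$\mathcal Q^*_K\ge1-1/K-2\vartheta-\omega-j/s-2^{-j}\ge1-1/K-\varepsilon.$$

Every positive weight is at least $1/n$ once $2^s\ge20s^2$ and $H\ge\omega^{-2}$. All nodes have the same number of neighbours, which is at most $n/4$. Hence $D_+=d_+I$, where $d_+\ge3/4$ is the fraction of non-neighbours.

Each operator in (3) is thus $\alpha(\lambda_0I-B)$ with $\lambda_0\ge3/2$. The derivative of $\ln f$ for the corresponding admissible function varies on $[0,1]$ by a factor of at most $\lambda_0/(\lambda_0-1)\le3$.

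**Step 2: the spectrum.** We use the inner product $\frac1n\sum_i x_iy_i$. Functions with mean zero on every cell lie in $\ker B$. On the remaining functions, separate the row and column variables. The positive eigenvalues of $B$ are as follows.

- The simple eigenvalue $\mu_{\rm cl}=1-(1-\kappa)\omega|X|/\Sigma$. Its unit eigenvector $\phi$ has mean zero and is constant on each of $X_0$ and $X_1$.
- The eigenvalue $\mu_{\rm col}=\sum_av(a)^2/\Sigma$, of multiplicity $H-1$. Its eigenvectors are $v(a)y(h)$ with $\sum_hy(h)=0$.
- Eigenvalues at most $\mu_{\rm row}=(1-\omega)(1-2/s)$, whose eigenvectors are characters of the cube $X_1$.

The non-zero eigenvalues do not depend on $H$ or $N$. As $\omega\to0$, the three displayed numbers tend to $1$, $1-\kappa$ and $1-40\kappa$. We may therefore assume
$$\mu_{\rm col}-\mu_{\rm row}\ge30(\mu_{\rm cl}-\mu_{\rm col})>0.\tag{5}$$

Let $\Pi_{\rm cl}$ and $\Pi_{\rm col}$ project onto the first two eigenspaces. Let $\Pi_{\rm row}$ project onto the mean-zero functions that depend only on the row and vanish on $X_0$.

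Let $\psi$ be the multiple of $v$ with mean square 1, and let $\bar\psi$ be its mean. Write $M_x(h)$ for the mean of $\psi x$ over column $h$, and $\bar M_x$ for the average of $M_x$ over $h$. Then
$$(\Pi_{\rm col}x)(a,h)=\psi(a)\big(M_x(h)-\bar M_x\big).$$
Since $\bar\psi^2\to\vartheta$ as $\omega\to0$, we may assume $\bar\psi^2\le2\vartheta$. Every labelling satisfies
$$\sum_k\langle\phi,\chi_k\rangle^2\le\langle|\phi|,\mathbf 1\rangle^2\le4\vartheta,\qquad \sum_k\|\Pi_{\rm col}\chi_k\|^2\le\bar\psi^2.$$
Therefore
$$\mathcal Q(\ell)\le6\vartheta+\sum_k\|\Pi_{\rm row}\chi_k\|^2.\tag{6}$$
We take $6\vartheta\le\varepsilon/2$. It remains to show that the last sum stays small. For $\ell^0$ its expectation is $O(1/n)$.

Call a labelling *flat* if on $X_1$ it depends only on the column. For flat labellings the sum vanishes.

**Step 3: the whole kernel is retained.** Theorem 4.1 applies as $N\to\infty$, and $\phi$ takes two values. With probability tending to 1, on $X_1$ each $\chi^t_k$ is a sum of some of the $\chi_l^0$. Hence $\|\Pi_{\rm row}\chi^t_k\|\le\sum_l\|\Pi_{\rm row}\chi^0_l\|\to0$. This is uniform in the parameters, because the theorem allows arbitrary sequences of them.

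**Step 4: only positive eigenvalues are retained.** If $m\le H$, every function in the range of $F$ depends on $X_1$ only through the column. All iterates after $\ell^0$ are then flat.

If $m>H$, divide $F$ by $f(\mu_{\rm col})$ to obtain
$$F=\rho\,\Pi_{\rm cl}+\Pi_{\rm col}+F_{\rm row},\qquad \rho\ge1,\qquad F_{\rm row}=\Pi_{\rm row}F_{\rm row}\Pi_{\rm row}.$$
By (5) and the last sentence of Step 1, $\|F_{\rm row}\|\le\rho^{-10}$. Chebyshev's inequality shows that, with probability $1-O(H^{-1/10})$, all $\xi=\chi_k^0-\chi_l^0$ satisfy
$$|\langle\phi,\xi\rangle|,\ |\bar M_\xi|,\ \|\Pi_{\rm row}\xi\|\le H^{1/20}n^{-1/2}.\tag{7}$$

*Case $\rho\ge H^{1/10}$.* By (7), $\|F_{\rm row}\xi\|_\infty\le CH^{-19/20}n^{-1/2}$. Each row of the matrix $\rho\Pi_{\rm cl}+\Pi_{\rm col}$ is constant on cells and has Euclidean length at least $c\sqrt{H/n}$. Nodes of $X_1$ in the same column have the same matrix row.

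Apply (1) and take a union bound over columns and pairs of labels. Except with probability $CH(H^{-29/20}+N^{-1/2})$, the term $F_{\rm row}$ changes no comparison on $X_1$. Thus $\ell^1$ is flat. Since $F_{\rm row}$ annihilates the indicators of flat labellings, so are all later iterates.

*Case $\rho<H^{1/10}$.* By (7),
$$(F\xi)(a,h)=\psi(a)M_\xi(h)+O(H^{3/20}n^{-1/2}).$$
Say that column $h$ is *won* by $k$ if $M_{\chi_k^0-\chi^0_l}(h)>H^{1/5}n^{-1/2}$ for all $l\ne k$. For large $H$, the labelling $\ell^1$ equals $k$ on the whole of such a column.

By (1), a column is won by no label with probability $O(H^{-3/10})$. Columns are independent and their law is symmetric in the labels. By the inequalities of Markov and Chebyshev, the following hold with probability $1-O(H^{-1/10})$: at most $H^{4/5}$ columns are not won, and the numbers of columns won by any two labels differ by at most $H^{4/5}$.

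Suppose that $\ell^t$ gives every won column its winning label, and let $x=\chi^t_k-\chi^t_l$. Both $\Pi_{\rm cl}$ and $\Pi_{\rm row}$ annihilate functions of the column alone. Hence
$$|\langle\phi,x\rangle|+\|\Pi_{\rm row}x\|_\infty+|\bar M_x|\le CH^{-1/5}.$$
On a column won by $k$, it follows that $Fx=\psi(a)\bar\psi+O(H^{-1/10})>0$. By induction, won columns keep their labels forever. The sum in (6) is therefore $O(H^{-2/5})$ for all $t\ge1$. □

**Remark 6.2.** Consider the operators of Hu et al. and Boyd et al. in the form given in [11, Section 7.1.1]. On the graphs of Theorems 5.1 and 6.1, they differ from $-B$ only by a multiple of the identity and the term $\mathbf 1\mathbf 1^T/n$. This moves the eigenvalue of the constant vector from $0$ to $-1$ and leaves the proofs unchanged. Both theorems thus also hold for their exact exponentials.

### 6.2. Changing the functional as well

If $\lambda_m$ is repeated, [11, footnote 24] permits any choice among the candidate eigenvectors. We use this freedom. Density is not needed here.

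**Theorem 6.3.** *Let $\delta\le1/100$. There are an invariant rule $L=Y-\hat B$, a level $m\le\delta^{-1/2}$ and a random choice of $m$ leading eigenvectors, independent of $\ell^0$, with the following property. On every sequence of graphs with $\max_i\pi_i\to0$ and $\mathcal Q^*\ge1-\delta$, the exact scheme with $\tau\|L\|\to0$ satisfies*
$$\liminf_{n\to\infty}\mathbb E\mathcal Q(\ell^1)\ge1-\frac1K-CK^2\delta^{1/16},$$
*where $C$ is an absolute constant.*

*Proof.* Put $r=\delta^{-1/2}$ and assume $r\max_i\pi_i<1$. The function
$$y\mapsto r\sum_i\pi_iy_i+\max_{0\preceq\Gamma\preceq I}\operatorname{tr}\big((\hat B-Y)\Gamma\big)$$
is convex. It is coercive because the maximum is at least $\sum_i(\hat B_{ii}-y_i)_+$. We take its minimiser of least norm, which defines an invariant rule.

Since 0 is a subgradient at the minimiser, some maximiser $\Gamma$ has $\Gamma_{ii}=r\pi_i$ for all $i$. It has the form $\Gamma=\Pi_-+\Theta$. Here $\Pi_-$ projects onto the negative eigenspace of $L$, and $0\preceq\Theta\preceq I$ is supported on $\ker L$.

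Every cluster of an optimal partition has $\pi$-mass at most $\sqrt\delta$. With $x_k=(\sqrt{\pi_i}\chi_k(i))_i$, the matrix $r\sum_kx_kx_k^T$ is therefore a competitor with the same diagonal as $\Gamma$. It follows that $\operatorname{tr}(\hat B\Gamma)\ge r(1-\delta)$. Since $L_{\rm sym}:=I-D^{-1/2}WD^{-1/2}\preceq I-\hat B$, we obtain
$$\operatorname{tr}(L_{\rm sym}\Gamma)\le r\delta.\tag{8}$$

*Choice of eigenvectors.* Write $\Theta=\sum_j\theta_j\psi_j\psi_j^T$ with orthonormal $\psi_j\in\ker L$. Split the indices into groups $J$ with $\sum_{j\in J}\theta_j\in[5,6)$ and a remainder, whose part $\Theta_0$ of $\Theta$ has trace below 5. With independent standard Gaussians $Z_j$, set
$$g_J=\sum_{j\in J}\sqrt{\theta_j}Z_j\psi_j,\qquad \Pi=\Pi_-+\sum_J\frac{g_Jg_J^T}{|g_J|^2}.$$
Then $\Pi$ projects onto $m$ leading eigenvectors of $L$, where $1\le m\le r$.

For $j\in J$, the inequality $1+2u\theta\ge(1+2u)^\theta$ gives
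$$\mathbb E\Big(\sum_{j'\in J\setminus\{j\}}\theta_{j'}Z_{j'}^2\Big)^{-1}=\int_0^\infty\prod_{j'\in J\setminus\{j\}}(1+2u\theta_{j'})^{-1/2}\,du\le\int_0^\infty(1+2u)^{-2}du=\frac12.\tag{9}$$
By symmetry, the off-diagonal entries of $\mathbb E\Pi$ in the basis $(\psi_j)$ vanish. Hence $\mathbb E\Pi\preceq\Gamma$.

*The good set.* Put $\eta=\delta^{3/16}\le1/2$ and $\mathcal G=\{i:\Pi_{ii}\ge\eta r\pi_i\}$. Fix $i$ and write $s_J=\mathbb Eg_J(i)^2$. Outside a set of nodes of $\pi$-mass at most $10/r$, we have $(\Pi_-)_{ii}+\sum_Js_J\ge r\pi_i/2$. Moreover, if $s_J>0$,
$$\mathbb P\Big(\frac{g_J(i)^2}{|g_J|^2}<4\eta s_J\Big)\le\mathbb P\big(g_J(i)^2<4\eta^{2/3}s_J\big)+\mathbb P\big(|g_J|^2>\eta^{-1/3}\big)\le C\eta^{1/3}.$$
By Markov's inequality, with probability $1-C\eta^{1/3}$ the groups for which this event fails carry at least half of $\sum_Js_J$. In that case $i\in\mathcal G$. Thus $\mathbb E\beta\le C(\eta^{1/3}+1/r)$.

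*Rounding.* Let $u_i=\Pi_{i*}/\sqrt{\Pi_{ii}}$ for $i\in\mathcal G$. These vectors differ by $o(1)$ from the normalised rows of $F=\Pi e^{-\tau L}$.

We have $\|u_i\|_\infty^2\le\max_j\Pi_{jj}$, and this tends to 0 in probability. Indeed, $(\Pi_-)_{jj}\le r\pi_j$, there are at most $r$ groups, $\mathbb E\sum_jg_J(j)^4\le18r\max_j\pi_j$, and (9) bounds $\mathbb E|g_J|^{-2}$.

Apply the inequality $|x||x'|\,\big|x/|x|-x'/|x'|\big|^2\le|x-x'|^2$ to the vectors $\Pi_{i*}/\sqrt{\pi_i}$. With (8), this gives
$$\mathbb E\sum_{i,j\in\mathcal G}\pi_{ij}|u_i-u_j|^2\le\frac{2\,\mathbb E\operatorname{tr}(L_{\rm sym}\Pi)}{\eta r}\le\frac{2\delta}\eta.$$
Also
$$\sum_{i,j\in\mathcal G}\pi_i\pi_j(u_i\cdot u_j)^2\le\frac{\operatorname{tr}\Pi}{\eta^2r^2}\le\frac1{\eta^2r}=\delta^{1/8}.$$
Lemma 5.2, applied conditionally on $\Pi$, and Cauchy–Schwarz complete the proof. □

## 7. Conclusion and future research

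On dense graphs with optimal modularity near 1, the choice of equivalent functional decides what an MBO scheme can guarantee. The best invariant choice reaches exactly 1/2 without truncation. The six operators of [11] guarantee nothing, even with well-defined truncation. Changing the functional and truncating, with a random choice of eigenvectors, removes the obstruction.

These are asymptotic worst-case results. They do not contradict the good performance reported in [11], and the graphs in Theorem 6.1 are very large. The lower bounds leave open time steps that vary between iterations, rules that break the symmetry of the graph, and resolutions other than 1. We also do not know whether Theorem 6.3 remains true when the truncation must be made at a spectral gap. A further question is whether the shifted operators converge to a geometric flow in the setting of Laux and Lelmi [9].

## Appendix A. Proof of Theorem 4.1

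**Step 1: decomposition of $F$.** By (A1), $|T_{ij}|\le C/n$ and $c/n\le\varpi_i\le C/n$. Hence $\|Tx\|_\infty\le C\|x\|$.

Zero is an eigenvalue of $T$ and $|\operatorname{tr}T|\le C$. By (A2), this forces $\mu_1\ge c$ and $\mu_2\ge0$ for large $n$. In particular $\|\phi\|_\infty\le C$.

The vector $\phi$ is orthogonal to the kernel vector $\mathbf 1$ or $\Delta^{1/2}\mathbf 1$, whose entries are positive and comparable. Therefore both $M_\pm=\int x_\pm\,d\nu$ are positive.

Write
$$Fx=x+\Lambda\langle\phi,x\rangle\phi+Rx.\tag{10}$$
Let $T'=T-\mu_1\langle\phi,\cdot\rangle\phi$ and $f(\mu)=1+f'(0)\mu+\mu^2h(\mu)$. Then $R=f'(0)T'+T'h(T')T'$.

Since $f''\le2(g')^2f$, we have $|h|\le g'(\mu_2)^2f(\mu_2)$ on $(-\infty,\mu_2]$. Convexity of $g$ gives
$$g'(0)\le g'(\mu_2)\le g(\mu_1)/c,\qquad f(\mu_2)\le f(\mu_1)^{\mu_2/\mu_1}.$$
For a discarded eigenvector we replace $f$ by 0, and the corresponding value of $h$ is $O(1+f'(0))$. Because $\|T'x\|_\infty\le C\|Tx\|_\infty$, there is $c'>0$ with
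$$\|Rx\|_\infty\le C(1+\Lambda)^{1-c'}\|Tx\|_\infty.\tag{11}$$

**Step 2: separated coefficients force collapse.** Suppose $\Lambda\to\infty$, and put $c_k=\langle\phi,\chi_k\rangle$ for the current labelling. If $c_k-c_l$ exceeds a positive constant, then (10) and (11) show that $k$ beats $l$ on $\{\phi>\epsilon_n\}$ and $l$ beats $k$ on $\{\phi<-\epsilon_n\}$, for some $\epsilon_n\to0$.

Call a labelling *separated* if one coefficient $c_p$ exceeds all others, and one coefficient $c_q$ lies below all others, by a positive constant. The next iterate is then $p$ on $\{\phi>\epsilon_n\}$ and $q$ on $\{\phi<-\epsilon_n\}$. Its coefficients are $M_++o(1)$ for $p$, $-M_-+o(1)$ for $q$, and $o(1)$ otherwise. It is therefore separated again, and by induction the collapse persists for all time.

**Step 3: the initial fluctuations.** It suffices to prove the theorem along a further subsequence of any given subsequence. We may thus assume $\Lambda/\sqrt n\to\theta\in[0,\infty]$.

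For rational $r<0$ let $V_r=\{\phi>r\}$, and for rational $r>0$ let $V_r=\{\phi<r\}$. For large $|r|$ this is all of $V$. Consider the variables
$$\sqrt n\,\langle\mathbf 1_{V_r}\phi,\chi^0_k-\mathbf 1/K\rangle.$$
Each $V_r$ contains all nodes of one sign, so their variances are bounded above and below. Along a subsequence they converge jointly in law to variables $\zeta^r_k$. For each $r$, the vector $\zeta^r$ is a positive multiple of a standard Gaussian vector with its mean subtracted. We write $\zeta$ when $V_r=V$.

For $\xi=\chi_k^0-\chi_l^0$, Hoeffding's inequality with a union bound, and the law of large numbers, give in probability
$$\|T(\mathbf 1_{V_r}\xi)\|_\infty=o(n^{-1/2}\ln n),\qquad \sum_i\varpi_i\chi^0_k(i)\delta_{\phi_i}\to\nu/K.$$
By Skorokhod's representation theorem, we may assume that all these countably many convergences hold almost surely. Then (10) and (11) give, uniformly in $i$,
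$$\big(F(\mathbf 1_{V_r}\xi)\big)_i=\mathbf 1_{V_r}(i)\xi_i+\frac\Lambda{\sqrt n}\phi_i(\zeta^r_k-\zeta_l^r)+o\Big(1+\frac\Lambda{\sqrt n}\Big).\tag{12}$$

Almost surely, the entries of each $\zeta^r$ are distinct. If $0<\theta<\infty$, then almost surely also:

**(G)** No number $1/(\theta(\zeta^r_k-\zeta^r_l))$ is an atom of $\nu$ or an endpoint of a component of $\mathbb R\setminus\operatorname{supp}\nu$.

Let $p$ and $q$ maximise and minimise $\zeta$. If $\theta=0$, then (12) gives $\ell^1=\ell^0$, and the scheme is frozen. If $\theta=\infty$, then $\ell^1$ is $p$ on $\{\phi>\epsilon_n\}$ and $q$ on $\{\phi<-\epsilon_n\}$ for some $\epsilon_n\to0$, and Step 2 applies.

**Step 4: the critical window $0<\theta<\infty$.** Put
$$r_k^+=\frac1{\theta(\zeta_p-\zeta_k)},\qquad r_k^-=-\frac1{\theta(\zeta_k-\zeta_q)},$$
with $r^+_p=\infty$ and $r_q^-=-\infty$. By (12), up to errors $o(1)$ in these thresholds, a node with label $k$ moves to $p$ if $\phi_i>r_k^+$, moves to $q$ if $\phi_i<r_k^-$, and otherwise stays. Define
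$$\alpha_k=\int_{x>r_k^+}x\,d\nu,\qquad\beta_k=\int_{x<r_k^-}|x|\,d\nu.$$
Then $0=\alpha_p\le\alpha_k\le\alpha_q$ and $0=\beta_q\le\beta_k\le\beta_p$. The coefficients of $\ell^1$ satisfy
$$Kc_k\to\int x\,d\nu-\alpha_k+\beta_k+\mathbf 1_{k=p}\sum_l\alpha_l-\mathbf 1_{k=q}\sum_l\beta_l.\tag{13}$$

If $\alpha_q=0$, then (G) gives $r_q^+>\max\operatorname{supp}\nu$. By (A3), no node with $\phi_i\ge0$ moves when $n$ is large. The analogous statement holds if $\beta_p=0$. So if both numbers vanish, the scheme is frozen. If both are positive, (13) shows that $\ell^1$ is separated.

By the symmetry $\phi\mapsto-\phi$, it remains to treat $\alpha_q=0<\beta_p$. In (13), the label $q$ is then the strict minimiser, and the maximisers form the set $\mathcal T=\{k:\beta_k=\beta_p\}$, which does not contain $q$. If $\mathcal T=\{p\}$, then $\ell^1$ is separated.

Otherwise, (G) shows that all $r_k^-$ with $k\in\mathcal T$ lie in one component of $\mathbb R\setminus\operatorname{supp}\nu$. Choose a rational $r$ strictly between the smallest and the largest of them. By (A3), for large $n$ we have exactly $\chi_k^1=\mathbf 1_{V_r}\chi_k^0$ for all $k\in\mathcal T$. Thus (12) also governs the comparisons within $\mathcal T$ in the second iteration.

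Let $p'$ maximise $\zeta^r$ on $\mathcal T$, and let $\epsilon_n\to0$ slowly enough. By Step 2, all nodes in $\{\phi<-\epsilon_n\}$ receive label $q$, and labels outside $\mathcal T$ lose on $\{\phi>\epsilon_n\}$. By (12), each node of the latter set either keeps a label in $\mathcal T$ or takes $p'$. In particular, those labelled $p'$ or $q$ take $p'$.

On $\{\phi>0\}$ we have $\ell^1=\ell^0$, so each label contributes $M_+/K+o(1)$ to its coefficient there. The coefficients of $\ell^2$ therefore satisfy
$$c_{p'}\ge\frac{2M_+}K-o(1),\qquad c_q=-M_-+o(1),\qquad -o(1)\le c_k\le\frac{M_+}K+o(1)\quad(k\ne p',q).$$
Hence $\ell^2$ is separated, and Step 2 gives collapse for $t\ge3$.

Finally, suppose that $\phi$ takes the same two values for all $n$. Both are non-zero, because $M_\pm>0$, and by (G) neither equals a threshold used above. For large $n$, every decision described in the proof then depends only on $(\ell^0(i),\phi_i)$. This proves the last assertion. □
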